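# The price of removing transitivity constraints from the standard formulation for the clique partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard integer programming formulation for the clique partitioning problem on $n$ vertices has about $n^3/2$ transitivity constraints. Miyauchi and Sukegawa (Optim Lett 9:199–207, 2015) showed that some of them can be removed by inspecting the signs of the weights. In this study, we ask how far removal can go when the retained constraints may depend arbitrarily on the instance and an error in the optimal value is allowed. With the best choice of at most $\delta n^3$ constraints, for fixed $0<\delta<1/8$, the optimal value is overestimated by a factor of $\Theta(\sqrt{\log n})$ in the worst case. With at most $n^{3-\gamma}$ constraints, for fixed $0<\gamma\le1$, the factor is $\Theta(n^\gamma)$. We also consider a relative error $\varepsilon\le1/9$ in the minimum weight of disagreements. For instances with at most $m$ positive edges, where $n\le m\le\binom n2$, we show that $\Omega(\min\{nm,n^2/\varepsilon\})$ constraints can be necessary and that $\mathrm O(\min\{nm,n^2\log n/\varepsilon\})$ always suffice.

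**Keywords** Clique partitioning · Integer linear programming · Transitivity constraints · Lower bounds · Correlation clustering

## 1 Introduction

An instance of the clique partitioning problem (CPP) is a complete graph $(V,E)$ on $n\ge3$ vertices with weights $c:E\to\mathbb R$. An edge set is a *clique partitioning* if each of its connected components is complete. The task is to find a clique partitioning $X$ of maximum weight $c(X)=\sum_{e\in X}c_e$. The standard formulation, due to Grötschel and Wakabayashi [6], is

$$
\begin{array}{lll}
\text{(P): max.} & \displaystyle\sum_{\{i,j\}\in E}c_{ij}x_{ij} & \\
\text{s. t.} & x_{ij}+x_{jk}-x_{ik}\le1 & \text{for all distinct } i,j,k\in V,\\
& x_{ij}\in\{0,1\} & \text{for all } \{i,j\}\in E.
\end{array}
$$

We denote the displayed *transitivity constraint* by $\langle i,j,k\rangle=\langle k,j,i\rangle$. There are $3\binom n3$ of them. We write $E_+$ for the set of edges of strictly positive weight, and put $W=c(E_+)$.

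Extending work of Dinh and Thai [4] on modularity maximization, Miyauchi and Sukegawa [11] proved that all constraints $\langle i,j,k\rangle$ with $c_{ij}<0$ and $c_{jk}<0$ can be dropped. If no weight is zero, their formulation (RP) has at most $2n|E_+|$ transitivity constraints. Further reductions were given by Miyauchi, Sonobe and Sukegawa [10] and by Koshimura et al. [8]. Recently, Sukegawa [14] answered the integer programming case of a question in [11] by showing that all constraints with $c_{ij}+c_{jk}<0$ can be dropped. He also suggested looking for reductions based on the global structure of the instance. For weights $\pm1$, Veldt [15] used a subset of the constraints, without requiring exactness, to design approximation algorithms. All these formulations have cubic size in the worst case.

In this study, we establish limits that hold for every method of selecting transitivity constraints, even if an error is tolerated. For a set $T$ of transitivity constraints, let $\mathrm{opt}(T)$ be the optimal value of the 0-1 program that retains only $T$, and let $\mathrm{opt}$ be the optimal value of (P). We measure the error in two ways.

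The first measure is the ratio of these values. Define

$$
\rho(n,M)=\sup_{c}\ \min_{|T|\le M}\ \frac{\mathrm{opt}(T)}{\mathrm{opt}},
$$

where $c$ ranges over the instances on $n$ vertices with $E_+\ne\emptyset$. Theorems 1 and 2 give

$$
\begin{aligned}
\rho(n,\delta n^3)&=\Theta\bigl(\sqrt{\log n}\bigr) &&\text{for fixed } 0<\delta<1/8,\\
\rho(n,n^{3-\gamma})&=\Theta(n^\gamma) &&\text{for fixed } 0<\gamma\le1,
\end{aligned}
\tag{1}
$$

with constants depending on $\delta$ and $\gamma$. Thus asymptotically at least a quarter of the constraints in (P) must be retained to guarantee any constant ratio. On the instances that give these lower bounds, a formulation in [14] is exact with $(1/8+\mathrm o(1))n^3$ constraints. Saving any fixed fraction of that number therefore raises the ratio from $1$ to $\Omega(\sqrt{\log n})$.

The second measure comes from correlation clustering [2]. The quantity $W-c(X)$ is the weight of the *disagreements* of $X$, namely the total absolute weight of the positive edges outside $X$ and the negative edges in $X$. We call $T$ *$\varepsilon$-accurate* if

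$$
\mathrm{opt}(T)-\mathrm{opt}\le\varepsilon\,(W-\mathrm{opt}).
$$

Let $n\le m\le\binom n2$ and $0<\varepsilon\le1/9$. Theorem 3 gives an instance with at most $m$ positive edges and no zero weight on which every $\varepsilon$-accurate set has size $\Omega(\min\{nm,n^2/\varepsilon\})$. Hence the size $\mathrm O(nm)$ of (RP) has the best possible order throughout this range of $m$, even if a relative error $n/(9m)$ is allowed. Theorem 4 matches the lower bound up to a factor of $\log n$. In particular, for fixed $\varepsilon$ and arbitrary real weights, $\mathrm O(n^2\log n)$ constraints suffice. To our knowledge, neither trade-off has been determined before.

Our proofs use the argument of Erdős [5] for finding complete multipartite hypergraphs, the edge strengths of Benczúr and Karger [3], and the idea of Karger [7] of counting cuts through a packing of spanning trees.

## 2 Main results

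We identify a 0-1 vector with the graph $X\subseteq E$ of its nonzero entries. Then $X$ violates $\langle i,j,k\rangle$ exactly when $i,j,k$ is an induced path of $X$ with middle vertex $j$. We write $X[U]$ for the set of edges of $X$ inside $U\subseteq V$.

Let $N[u]$ consist of $u$ and its neighbors in $X$. Vertices $u$ and $v$ are *twins* if $N[u]=N[v]$. This is an equivalence relation. Each twin class is a clique of $X$, and two classes are joined either by all possible edges or by none.

### 2.1 Lower bounds on the ratio

Our examples are based on weights of the form $c_{ij}=-\xi_i\xi_j$. For such weights, the clique on a set $S$ has weight

$$
\frac12\sum_{i\in S}\xi_i^2-\frac12\Bigl(\sum_{i\in S}\xi_i\Bigr)^2. \tag{2}
$$

Let $B_n$ be the instance with $\xi_i=1$ on $\lfloor n/2\rfloor$ vertices and $\xi_i=-1$ on the others. Edges between these two sides have weight $1$, and all other edges have weight $-1$. By (2), we have $\mathrm{opt}\le n/2$. For even $n$, this is up to scaling the modularity instance of a balanced complete bipartite graph, which is known to have modularity zero (see [9]).

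The next lemma is due to Erdős [5]. We include a proof because $t$ must grow with $n$.

**Lemma 1** *Fix $0<\beta\le1$, let $n$ be sufficiently large, and put $t=\bigl\lfloor\sqrt{\ln n/(2\ln(4/\beta))}\bigr\rfloor$. Every set of at least $\beta n^3$ triples in $V^3$ contains a product $A\times J\times B$ with $|A|=|J|=|B|=t$.*

*Proof* Consider a bipartite graph between $V$ and a set $Z$ with at least $\beta'n|Z|$ edges, where $t\le\beta'n/2$. A random $t$-subset of $V$ lies in the neighborhood of $z\in Z$ with probability at least $(\max\{\deg z-t,0\}/n)^t$. By convexity, some $t$-subset has at least $(\beta'/2)^t|Z|$ common neighbors.

Apply this with $Z=V^2$ and $\beta'=\beta$. We obtain $A$ and at least $\beta_1n^2$ pairs that extend every element of $A$ to a given triple, where $\beta_1=(\beta/2)^t$. The choice of $t$ gives

$$
\beta_1n/2\ \ge\ (\beta_1/2)^tn\ \ge\ (\beta/4)^{t^2}n\ \ge\ \sqrt n\ \ge\ t.
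$$

A second application, to these pairs with $Z=V$ and $\beta'=\beta_1$, therefore yields $J$ and $B$. □

**Theorem 1** *The following statements hold for the instance $B_n$.*

(i) *For each $0<\delta<1/8$ there is $\kappa>0$ such that, for sufficiently large $n$, every $T$ with $|T|\le\delta n^3$ satisfies $\mathrm{opt}(T)\ge\kappa\sqrt{\ln n}\cdot\mathrm{opt}$.*

(ii) *If $M\ge n^2$, then every $T$ with $|T|\le M$ satisfies $\mathrm{opt}(T)\ge\dfrac{n^3}{41M}\cdot\mathrm{opt}$.*

*Proof* (i) Call $\langle i,j,k\rangle$ a *wedge* if $i$ and $k$ are on one side and $j$ is on the other. There are $\lfloor n^2/4\rfloor(n-2)/2=(1/8-\mathrm o(1))n^3$ wedges, and each vertex belongs to at most $n^2/2$ of them. Put $\eta=1/8-\delta$, and take $t$ from Lemma 1 with $\beta=\eta/3$.

We construct vertex-disjoint blocks one at a time. Suppose that the blocks constructed so far cover fewer than $\eta n$ vertices. Then at least $(\eta/2-\mathrm o(1))n^3\ge\eta n^3/3$ wedges lie outside $T$ and avoid the covered vertices. At least half of these have their middle vertex on the same side, and each wedge gives two ordered triples.

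By Lemma 1, there are $t$-sets $A,J,B$ of uncovered vertices such that $\langle i,j,k\rangle$ is a wedge outside $T$ for all $(i,j,k)\in A\times J\times B$. The three sets are disjoint because the vertices of a wedge are distinct. The new block is the union of the cliques on $A\cup J$ and on $B\cup J$. It violates only the wedges just listed, and its weight is

$$
2t^2-3\binom t2\ \ge\ \frac{t^2}{2}.
$$

The process produces at least $\eta n/(3t)$ blocks. Their union satisfies $T$ and has weight at least $\eta nt/6\ge(\eta t/3)\,\mathrm{opt}$.

(ii) We use the deletion method [1]. Let $m=|E_+|=\lfloor n^2/4\rfloor\ge2n^2/9$, and choose each positive edge independently with probability $p=m/(2M)$. For each $\langle i,j,k\rangle\in T$ such that both $\{i,j\}$ and $\{j,k\}$ were chosen, discard one of these edges. The remaining graph satisfies $T$, and its expected weight is at least $pm-p^2M=m^2/(4M)$. Hence $\mathrm{opt}(T)/\mathrm{opt}\ge m^2/(2Mn)\ge n^3/(41M)$. □

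For $B_n$, the constant $1/8$ cannot be increased. Subtract $\tau\in(0,1)$ from every weight, as in the perturbed formulation of [14]. The constraints with $c_{ij}+c_{jk}\ge0$ are then exactly the wedges, and they preserve the optimal solutions by [14, Theorem 1]. Letting $\tau\to0$ shows that $\mathrm{opt}(T)=\mathrm{opt}$ when $T$ is the set of all wedges.

### 2.2 Matching upper bounds on the ratio

We first solve an unweighted problem: find few constraints such that every graph satisfying them becomes a clique partitioning after a small number of edge deletions.

**Lemma 2** *Let $n$ be sufficiently large, and let $V'$ be a set of $n'=3n$ vertices. Suppose that either*

(a) *$M=\delta n^3$ for a fixed $\delta>0$, or*

(b) *$M=n^{3-\gamma}$ for a fixed $0<\gamma\le1$.*

*Then there are an integer $L$ and a set $T'$ of at most $M$ transitivity constraints on $V'$ with the following property. If a graph $X'$ satisfies $T'$, and $U'$ is the union of its twin classes of size at least $L$, then $X'[U']$ is a clique partitioning and*

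$$
|X'\setminus X'[U']|\le\sigma n'.
$$

*Here $\sigma=\mathrm O(\sqrt{\log n})$ in case* (a) *and $\sigma=\mathrm O(n^\gamma)$ in case* (b).

*Proof* Let $g=1$ in case (a) and $g=\lceil9/\gamma\rceil$ in case (b). Put

$$
q=\bigl\lceil(3g+1)n'^3/M\bigr\rceil,\qquad L=\bigl\lceil2\sqrt{q\ln n'}\bigr\rceil.
$$

Take independent uniformly random colorings $f_1,\dots,f_g:V'\to\{1,\dots,q\}$. Include a constraint in $T'$ if two of its three vertices receive the same color in some coloring. In addition, include each constraint independently with probability $1/q$. The expected size of $T'$ is at most $(3g+1)n'^3/(2q)\le M/2$, so $|T'|\le M$ with probability at least $1/2$.

For $A\subseteq V'$, let $F(A)=\{(l,f_l(u))\mid 1\le l\le g,\ u\in A\}$. We claim that the following hold with probability $1-\mathrm o(1)$.

1. For all pairwise disjoint $L$-sets $A,J,B$, some $\langle i,j,k\rangle$ with $(i,j,k)\in A\times J\times B$ belongs to $T'$.
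2. In case (b), $|F(A)|\ge|A|$ whenever $|A|\le L$.

Property 1 fails with probability at most $n'^{3L}\exp(-L^3/q)\le n'^{-L}$. If property 2 fails for a set $A$ of size $a$, then $F(A)$ lies in an $a$-subset of the $gq$ possible pairs. For a given $A$ and a given subset, this has probability at most $(a/q)^{ga}$. The failure probability is thus at most

$$
\sum_{a=1}^{L}\bigl(n'gq\,(L/q)^g\bigr)^a.
$$

In case (b), we have $n'gq=\mathrm O(n^2)$ and, for large $n$, $(L/q)^g\le q^{-g/3}\le n^{-3}$. The sum is therefore $\mathrm o(1)$. Fix an outcome with these properties and with $|T'|\le M$.

Let $X'$ satisfy $T'$. The three vertices of an induced path lie in distinct twin classes, and replacing them by any of their twins gives another induced path. Property 1 thus excludes induced three-vertex paths in $X'[U']$, so this graph is a clique partitioning.

Now fix a vertex $j$, and suppose that distinct $u,v\in N[j]$ receive the same color in some coloring. All constraints involving both $u$ and $v$ belong to $T'$. These force $u$ and $v$ to be adjacent, and then force them to be twins. It follows that the sets $F(A)$ are pairwise disjoint as $A$ ranges over the twin classes that make up $N[j]$. Hence

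$$
\sum_A|F(A)|\le gq.
$$

In case (a), there are at most $q$ such classes, so $|N[j]\setminus U'|\le qL$. In case (b), property 2 gives $|N[j]\setminus U'|\le gq$. Let $\sigma$ be the respective bound. Every edge of $X'\setminus X'[U']$ has an endpoint outside $U'$, so summing over $j$ completes the proof. □

To handle arbitrary weights, we replace each vertex by a suitable number of copies.

**Theorem 2** *For fixed $\delta>0$, we have $\rho(n,\delta n^3)=\mathrm O(\sqrt{\log n})$. For fixed $0<\gamma\le1$, we have $\rho(n,n^{3-\gamma})=\mathrm O(n^\gamma)$.*

*Proof* Scale the weights so that $\mathrm{opt}=n$. Construct a matching greedily, scanning $E_+$ in order of nonincreasing weight. Let $y_v$ be the weight of the matching edge at $v$, or $0$ if there is none. Then $c_{uv}\le\max\{y_u,y_v\}$ for all $u,v$. Since a matching is a clique partitioning, $\sum_vy_v\le2n$. We can therefore choose integers $r_v\ge\lfloor y_v\rfloor+1$ with $\sum_vr_v=3n$. They satisfy

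$$
c_{uv}\le r_ur_v\qquad\text{for all }\{u,v\}\in E.
$$

Let $V'$ consist of $r_v$ copies of each $v\in V$, and take $T'$ from Lemma 2. For each constraint of $T'$ on copies of three distinct vertices, put the corresponding constraint on those vertices into $T$. Then $|T|\le M$.

Suppose that $X$ satisfies $T$. Define $X'$ by joining two copies if their originals are equal or adjacent in $X$. Copies of the same vertex are twins in $X'$. Thus each induced three-vertex path of $X'$ corresponds to one of $X$, and $X'$ satisfies $T'$.

The set $U'$ in Lemma 2 consists of all copies of the vertices in some $U\subseteq V$, and $X[U]$ is a clique partitioning. Each edge $\{u,v\}\in X\setminus X[U]$ accounts for $r_ur_v$ edges of $X'\setminus X'[U']$. Consequently,

$$
c(X)\le c(X[U])+|X'\setminus X'[U']|\le n+3n\sigma=(1+3\sigma)\,\mathrm{opt}.
$$

□

Theorems 1 and 2 together prove (1).

### 2.3 Lower bound for accurate formulations

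We turn to disagreements. The next example has a prescribed bound on its number of positive edges. It has so many optimal solutions that a small $T$ cannot protect all of them.

**Theorem 3** *Let $n\le m\le\binom n2$ and $0<\varepsilon\le1/9$. There is an instance with $n$ vertices, at most $m$ positive edges and no zero weight on which every $\varepsilon$-accurate set has size $\Omega(\min\{nm,n^2/\varepsilon\})$. The implied constant is absolute.*

*Proof* Put

$$
d=\Bigl\lfloor\min\Bigl\{\frac mn,\frac1{9\varepsilon},\frac n3\Bigr\}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac nd\Bigr\rfloor-1,\qquad \ell=dr.
$$

Then $d\ge1$, $r\ge2$, $\ell\ge n/3$ and $d+\ell\le n$. Take $d$ *hubs* with $\xi_i=-r$ and $\ell$ *leaves* with $\xi_i=1$, and set $c_{ij}=-\xi_i\xi_j$ among these vertices. Give weight $-1$ to every edge incident with one of the remaining vertices. There are $d\ell\le m$ positive edges, and $W=d\ell r$.

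Assign exactly $r$ leaves to each hub, uniformly at random. Let $Y$ be the union of the resulting $d$ cliques, with the remaining vertices isolated. The values $\xi_i$ sum to zero in each of these cliques, so $Y$ is optimal by (2).

Given $T$, consider each edge $\{i,k\}\in Y$ between two leaves. Delete it unless $T$ contains a constraint $\langle i,j,k\rangle$ with $j$ in the same clique of $Y$. Let $X$ be the resulting graph. If $X$ violates $\langle i,j,k\rangle$, then the three vertices lie in one clique of $Y$ and $\{i,k\}$ was deleted, so this constraint is not in $T$. Thus $X$ satisfies $T$. Each deletion increases the weight by $1$.

Two given leaves lie in the same clique with probability $p=(r-1)/(\ell-1)$. Conditioned on this event, a given hub lies in their clique with probability $1/d$, and a given third leaf does so with probability $(r-2)/(\ell-2)\le1/d$. Taking expectations gives

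$$
\mathrm{opt}(T)-\mathrm{opt}\ \ge\ p\left(\binom\ell2-\frac{|T|}d\right).
$$

If $|T|\le\frac d2\binom\ell2$, the right-hand side is at least

$$
\frac{\ell(r-1)}4\ \ge\ \frac{\ell r}8\ =\ \frac W{8d}\ >\ \varepsilon W,
$$

and $T$ is not $\varepsilon$-accurate. The theorem follows from $\binom\ell2\ge n^2/36$ and $d\ge\frac1{18}\min\{m/n,1/\varepsilon\}$. □

### 2.4 Upper bound for accurate formulations

We need two tools. Given nonnegative edge weights $z$, call $U\subseteq V$ *$\theta$-connected for $z$* if every partition of $U$ into two nonempty sets is crossed by edges of total $z$-weight at least $\theta$. A set *splits* $U$ if it contains some but not all vertices of $U$.

The first tool restates properties of the edge strengths of Benczúr and Karger [3].

**Lemma 3** *One can find in polynomial time edge weights $z$, positive on $E_+$ and zero elsewhere, a family $\mathcal D$ of at most $n-1$ subsets of $V$ of size at least two, and numbers $\alpha_D>0$ for $D\in\mathcal D$, with the following properties. We have $z(E_+)\le n-1$, each $D\in\mathcal D$ is $1$-connected for $z$, and*

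$$
c_e=z_e\sum_{D\in\mathcal D:\ e\subseteq D}\alpha_D\qquad\text{for all }e\in E_+. \tag{3}
$$

*Proof* Starting with $V$, recursively divide each set $D$ of size at least two along a minimum cut of its positive edges. Let $\lambda_D$ be the weight of that cut. Exactly $n-1$ sets are divided. Let $\kappa_D$ be the maximum of $\lambda$ over $D$ and its ancestors. Put $\alpha_V=\kappa_V$, and put $\alpha_D=\kappa_D-\kappa_P$ if $D$ has parent $P$. For a positive edge $e$ cut when $D$ is divided, put $z_e=c_e/\kappa_D$. Finally, let $\mathcal D=\{D\mid\alpha_D>0\}$.

Identity (3) follows by telescoping. Each of the $n-1$ cuts has $z$-weight at most $1$, so $z(E_+)\le n-1$.

Consider any cut of $D\in\mathcal D$, and take a minimal $D'\in\mathcal D$ inside $D$ that it splits. Since $\alpha_{D'}>0$, we have $\kappa_{D'}=\lambda_{D'}>0$. A positive edge of $D'$ crossing the cut lies in no smaller member of $\mathcal D$, so it has $z_e=c_e/\lambda_{D'}$. These edges have total $c$-weight at least $\lambda_{D'}$, and hence total $z$-weight at least $1$. □

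The second tool follows the use of tree packings in [7]. For a pseudometric $h$, the *$h$-length* of an ordering $u_1,\dots,u_p$ is $\sum_{i<p}h(u_i,u_{i+1})$.

**Lemma 4** *Let $U$ be $\theta$-connected for $z$, where $\theta>0$. There is a list of at most $n^2$ orderings of $U$, depending only on $U$, $\theta$ and the weights $z$ inside $U$, such that for every pseudometric $h$ on $U$, some listed ordering has $h$-length at most $\frac4\theta\sum_{e\in E[U]}z_eh(e)$.*

*Proof* We use the fractional form of the Tutte–Nash-Williams theorem [12, Chapters 50–51]. It states that a nonnegative edge vector dominates a convex combination of spanning trees if every partition into $p$ parts is crossed by weight at least $p-1$.

The vector $2z/\theta$ on $U$ meets this condition, since for $p\ge2$ each part has boundary weight at least $2$. By Carathéodory's theorem, at most $n^2$ trees are needed in the combination. List one depth-first preorder of each tree. For any $h$, one of the trees has total $h$-weight at most $\frac2\theta\sum_ez_eh(e)$. By the triangle inequality, the $h$-length of its preorder is at most twice this value. □

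We now sample constraints according to $z$. There are too many graphs $X$ for a direct union bound. The point of the proof is that, if $X$ is far from a clique partitioning, then a large set of its violated constraints has a short description.

**Theorem 4** *For every instance and every $0<\varepsilon\le1$, there is a subset $T$ of the transitivity constraints in* (RP) *with*

$$
|T|=\mathrm O\bigl(\min\{n|E_+|,\ n^2\log n/\varepsilon\}\bigr)
$$

*that has the following property. If $X$ satisfies $T$, and $Y$ is the clique partitioning formed by the twin classes of $X$, then*

$$
W-c(Y)\le(1+\varepsilon)\,(W-c(X)). \tag{4}
$$

*In particular, $T$ is $\varepsilon$-accurate. A randomized polynomial-time algorithm outputs such a set with probability at least $1/2$.*

*Proof* Take $z$, $\mathcal D$ and $\alpha$ from Lemma 3. Put $\theta=\varepsilon/6$ and $K=2(C+3)(\ln n)/\theta$, where $C$ is the absolute constant from Step 2 below.

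A *test* is a pair $(s,e)$ with $e=\{u,v\}\in E_+$ and $s\in V\setminus e$. Select each test independently with probability $1-\exp(-Kz_e)$. For each selected test, put $\langle s,u,v\rangle$ and $\langle s,v,u\rangle$ into $T$. These constraints belong to (RP), and $|T|\le2n|E_+|$. The expected size of $T$ is at most $2Kn^2$, so $|T|\le8Kn^2$ with probability at least $3/4$.

We say that $X$ *fails* the test if it violates one of its two constraints. This happens exactly when $e\in X$ and $s$ lies in the symmetric difference $N[u]\triangle N[v]$.

*Step 1: a partition associated with $X$.* Fix $D\in\mathcal D$, and let $X\subseteq E$ be arbitrary. Let $z^X$ agree with $z$ on $X$ and vanish elsewhere. Starting with $\{D\}$, divide a part in two whenever it has a cut of $z^X$-weight less than $\theta$. This ends with a partition $\mathcal P$ of $D$ whose parts are $\theta$-connected for $z^X$. We fix one such partition for each $X$.

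Let $b$ be the $z$-weight of all edges joining different parts. Since $D$ is $1$-connected for $z$, we have $|\mathcal P|-1\le2b$. The edges of $X$ joining different parts therefore have $z$-weight at most $\theta(|\mathcal P|-1)\le2\theta b$. It follows that $b\le z(E[D]\setminus X)+2\theta b$, and hence

$$
b\le2\,z(E[D]\setminus X). \tag{5}
$$

Define the pseudometric $h(u,v)=|N[u]\triangle N[v]|$, with neighborhoods taken in the whole graph $X$. Put

$$
\mu_U=\sum_{e\in X[U]}z_eh(e)\quad(U\in\mathcal P),\qquad\mu=\sum_{U\in\mathcal P}\mu_U.
$$

Let $\Phi$ be the set of tests $(s,e)$ failed by $X$ for which $e$ lies inside a part. Then $\mu=\sum_{(s,e)\in\Phi}z_e$. Moreover, $\mu_U$ is the sum over $s\in V$ of the $z^X$-weight of the edges between $U\cap N[s]$ and $U\setminus N[s]$. Thus

$$
|\{s\in V\mid N[s]\text{ splits }U\}|\le\mu_U/\theta, \tag{6}
$$

and each nonzero $\mu_U$ is at least $\theta$.

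Call $X$ *bad for $D$* if $\mu>\theta b$, and in that case call $a=\lceil\mu/\theta\rceil$ its *level*. A bad graph has $\mu\ge\theta$, so

$$
b\le a\qquad\text{and}\qquad\theta a/2\le\mu\le\theta a.
$$

*Step 2: counting the sets $\Phi$.* We claim that the bad graphs of level $a$ give at most $n^{Ca}$ different sets $\Phi$, for an absolute constant $C$. It is enough to describe $\Phi$ by a word of length $\mathrm O(a)$ over the alphabet consisting of $V$ and a separator. The decoder knows $D$, $z$ and $\theta$. A position in a list from Lemma 4 takes two symbols.

First we describe $\mathcal P$. Apply Lemma 4 to $D$ and $z$, with the pseudometric that is $0$ within parts and $1$ between parts. Some listed ordering changes part at most $4b\le4a$ times. Record its position in the list. For each maximal run of vertices from one part, record the first vertex of the run and the least vertex of that part. This takes $\mathrm O(a)$ symbols.

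A part with $\mu_U=0$ contributes nothing to $\Phi$. For every other part $U$, put $a_U=\mu_U/\theta\ge1$. By Lemma 4 applied to $U$ and $z^X$, some listed ordering $\pi$ of $U$ has $h$-length at most $4a_U$. The decoder does not yet know this list, because it depends on $X[U]$. We record the least vertex of $U$ and then two further items.

(I) *The graph $X[U]$.* Let $R$ be the set of $s\in U$ such that $N[s]$ splits $U$. By (6), $|R|\le a_U$. Each $s\in U\setminus R$ satisfies $N[s]\supseteq U$, since $s\in N[s]$. Hence $R$ and $X[R]$ determine $X[U]$.

Write out the vertices of $R$ in the order induced by $\pi$. By the triangle inequality, this subsequence has $h$-length at most $4a_U$. If $R\neq\emptyset$, record $N[u]\cap R$ for its first vertex $u$, and record $(N[u]\triangle N[v])\cap R$ for every two consecutive vertices $u,v$. These data determine $X[R]$ and take $\mathrm O(a_U)$ symbols.

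(II) *The differences between neighborhoods.* After (I), the decoder knows the list containing $\pi$. Record the position of $\pi$ in it. Then record all pairs $(u,s)$ such that $u$ has a successor $v$ in $\pi$ and $s\in N[u]\triangle N[v]$. There are at most $4a_U$ such pairs. Taking symmetric differences along $\pi$, the decoder obtains $N[u]\triangle N[v]$ for all $u,v\in U$.

Items (I) and (II) determine the failed tests whose edge lies inside $U$. Since $\sum_Ua_U\le a$, the whole description has length $\mathrm O(a)$, which proves the claim.

*Step 3: excluding bad graphs.* If $X$ satisfies $T$, then no test in its set $\Phi$ was selected. For a fixed $\Phi$ arising from a bad graph of level $a$, this event has probability

$$
\exp(-K\mu)\le\exp(-K\theta a/2)=n^{-(C+3)a}.
$$

By Step 2, the probability that some graph satisfying $T$ is bad for some $D\in\mathcal D$ is at most $n\sum_{a\ge1}n^{-3a}<1/4$. With probability at least $1/2$, therefore, $T$ has the required size and no graph satisfying it is bad for any $D$. Fix such a set $T$.

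*Step 4: passing to twin classes.* Let $X$ satisfy $T$, and note that $Y\subseteq X$. Every edge $e\in X\setminus Y$ has $h(e)\ge1$. For each $D\in\mathcal D$, the edges of $X\setminus Y$ inside parts of $\mathcal P$ thus have $z$-weight at most $\mu\le\theta b$. Those joining different parts have $z$-weight at most $2\theta b$. By (5),

$$
z(X[D]\setminus Y)\le3\theta b\le\varepsilon\,z(E[D]\setminus X).
$$

Multiply by $\alpha_D$, sum over $D\in\mathcal D$, and use (3). We obtain

$$
c(X)-c(Y)\le c\bigl((X\setminus Y)\cap E_+\bigr)\le\varepsilon\,c(E_+\setminus X)\le\varepsilon\,(W-c(X)),
$$

which is (4). Taking $X$ with $c(X)=\mathrm{opt}(T)$ and using $c(Y)\le\mathrm{opt}\le c(X)$ shows that $T$ is $\varepsilon$-accurate. □

The selection in Theorem 4 has to use the magnitudes of the weights. Suppose that $T$ omits a constraint $\langle i,j,k\rangle$ with $c_{ij},c_{jk}>0>c_{ik}$. Give these three edges weights $1,1,-1$, and let all other weights tend to zero without changing sign. Then $\mathrm{opt}(T)\ge2$, $W\to2$ and $\mathrm{opt}\to1$. Hence a selection based on signs alone must retain all such constraints to guarantee any $\varepsilon<1$. For the signs of $B_n$, there are $(1/8-\mathrm o(1))n^3$ of them.

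## 3 Concluding remarks

We have bounded what can be achieved by removing transitivity constraints from (P). For instances without zero weights, the formulation of Miyauchi and Sukegawa has the optimal worst-case order $nm$ whenever $m\ge n$. In the worst case, cubic size is needed even for a constant ratio. In contrast, a fixed relative error in the disagreements can always be achieved with a nearly quadratic number of constraints.

The lower bounds concern subsets of the constraints in (P). They do not cover formulations with other inequalities or additional variables. They also have no cubic analogue for preserving the value of the linear programming relaxation, where the at most $\binom n2$ constraints in the support of a basic optimal dual solution suffice (cf. [13]).

Two questions remain. The first is to determine $\rho(n,M)$ outside the ranges in (1). Since $E$ is a union of $n$ matchings, we have $W\le n\cdot\mathrm{opt}$. Theorems 1(ii) and 4 therefore place $\rho(n,M)$ between $\Omega(n^3/M)$ and $\mathrm O(n^3\log n/M)$ for all $n^2\le M\le n^3$, and (1) shows that neither bound is tight throughout. The second question is whether the logarithm in Theorem 4 can be avoided for fixed $\varepsilon$: does every instance have an $\varepsilon$-accurate set of $\mathrm O(n^2)$ constraints?
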